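# Rarely-reversing linear bandits: how often must anyone's treatment change?

Claude

*Autonomous unpublished manuscript*

## Abstract

A patient notices the revision of a guideline when their own recommendation flips. We ask how well a linear threshold policy can be learned if no context may have its treatment reversed more than $r$ times. For two arms, $d$ covariates and $T$ rounds, we find a sharp transition at $r=d-1$. For $r\le d-2$ the optimal regret is of order $T^{1/(r+1)}$, as if the policy could change only $r$ times. For $r=d-1$ it is of order exactly $(\log T)^{2d-2}$, and it is attained by displacing the estimated policy along a shrinking moment curve. For every $d\ge3$, a larger constant budget brings the exponent arbitrarily close to 3, by displacing the estimate along a Cantor set. No constant budget does better, since regret is always $\Omega((\log T)^3/r^2)$.

## 1 Introduction

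Treatment guidelines and eligibility rules often compare a weighted score with a cutoff, and the weights are revised as outcomes accumulate. The institution pays for each revision. An individual pays for each *reversal*: being told to start a drug, then to stop it, then to start again. A rule might be revised many times and still reverse each person only a few times.

Lansdell, Triantafillou and Kording (2019) model such rules as rarely-switching linear bandits. Their Theorem 3 concerns the plane. It gives conditions under which moving a decision boundary to the nearest plausible position cannot lower expected reward. The proof shows that everyone affected leaves an inferior arm, so with two arms these updates reverse nobody twice.

This mechanism fails in higher dimensions. If the old weights, the new weights and the true effect vector are linearly independent, an open set of contexts is moved to the worse arm. Can the number of reversals suffered by each individual nevertheless stay bounded while the policy is learned?

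Most work on limited adaptivity counts policy changes (Abbasi-Yadkori et al., 2011; Perchet et al., 2016; Simchi-Levi and Xu, 2019; Ruan et al., 2021; Yu and Oh, 2026). This also bounds reversals, but in our setting any fixed number of changes forces polynomial regret. Local switching cost (Bai et al., 2019) and prediction churn (Milani Fard et al., 2016) sum or average changes over individuals. Risk monotonicity (Mhammedi, 2021) constrains average performance.

The closest work concerns monotone sequences of scalar actions (Chen, 2021; Jia et al., 2023). Jia et al. obtain $\Theta(\log^2T)$ regret for markdown pricing by following one end of a confidence interval. Our case $d=2$, $r=1$ is essentially their result. Our contribution concerns $d\ge3$, where the geometry of curves that cross every hyperplane few times (Bárány et al., 2016) replaces monotonicity.

### 1.1 Linear contextual bandits

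In round $t$ a context $s_t\in\mathbb R^d$, $d\ge2$, is drawn independently from $\rho$. The learner plays $a_t\in\{1,2\}$ and observes
$$y_t=s_t^{\mathsf T}\theta^{a_t}+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. Write $\psi=\theta^1-\theta^2$ and $z=\psi/\|\psi\|$.

**Assumption 1.** The law $\rho$ is supported in the unit ball. Its density is bounded above, and is bounded away from zero on some ball around the origin.

**Assumption 2.** The parameter lies in $\Theta=\{\theta:\|\theta^1\|,\|\theta^2\|\le1,\ \psi_1\ge1/2\}$.

Thus every direction occurs in the population, and the first covariate is known to predict benefit. Thresholding on that covariate is the status quo.

Throughout, $T$ is known and large. Constants $c,C>0$ depend only on $d$ and the bounds in Assumption 1, unless stated otherwise. We write $\asymp$ for equality up to such constants.

### 1.2 Rarely-reversing policies

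Before seeing $s_t$, the learner publishes a nonzero vector $w_t$, with $w_1=e_1$. It then plays arm 1 exactly when $s_t^{\mathsf T}w_t>0$. These are the policies of Lansdell et al., with $w_t=\tilde\theta^1_t-\tilde\theta^2_t$. The choice of $w_t$ may be randomized.

Let $\ell(w)\in[0,2]$ be the expected one-round regret of $w$, and let $R_T(\theta)=\mathbb E\sum_{t\le T}\ell(w_t)$. Let $\operatorname{var}$ count the sign changes of a real sequence, ignoring zeros.

**Definition 1.** The *reversal number* of a sequence of vectors is
$$\operatorname{Rev}(w_1,\dots,w_T)=\max_{s}\operatorname{var}(s^{\mathsf T}w_1,\dots,s^{\mathsf T}w_T).$$
We write $R^*_T(r)$ for the infimum of $\sup_{\theta\in\Theta}R_T(\theta)$ over algorithms that satisfy $\operatorname{Rev}\le r$ almost surely.

A strict alternation of signs survives rescaling and small perturbations of $s$. By Assumption 1, $\operatorname{Rev}$ is therefore the largest number of reversals suffered by a positive fraction of the population.

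### 1.3 Confidence bounds

Put $m=d-1$ and $\mu=(\psi_2,\dots,\psi_d)/\psi_1$, so that $(1,\mu)$ is an optimal policy. Regret is quadratic in the error:
$$\ell(w)\asymp\big\|\,w/\|w\|-z\,\big\|^2,\qquad \ell((1,p))\le C\|p-\mu\|^2.\tag{1}$$
Least squares gives estimates with $\|\hat\mu_t\|\le4$ such that, whichever algorithm collected the data,
$$\mathbb P(\|\hat\mu_t-\mu\|>x)\le Ce^{-ctx^2}\qquad(x\ge0).\tag{2}$$
Both facts are checked in the supplement. As in Bastani et al. (2021), no deliberate exploration is needed. The difficulty lies in choosing the path of published policies.

## 2 Rarely-reversing bandits

Write each policy as $(1,p)$. A context then defines a hyperplane in $\mathbb R^m$, and it is reversed whenever the path of $p$ crosses that hyperplane. We need a path that converges to the unknown point $\mu$ and crosses every hyperplane few times. Both algorithms below add an offset to the estimate, chosen so that the offset controls the crossings despite the noise.

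Fix
$$K=2^{m+1},\qquad \Lambda=(m+1)2^{m+2},\qquad \gamma(\tau)=(1,\tau,\dots,\tau^{m-1})\in\mathbb R^m.$$

### 2.1 The moment-curve bandit

An exponential plus a polynomial of degree below $m$ changes sign at most $m$ times. This suggests an offset that shrinks geometrically while its direction follows $\gamma$.

**Algorithm 1.** Let $N=\lceil\log T\rceil$, $A_0=\Lambda N^{m-1}$ and $n_0=\lceil C_0\log T\rceil$, with $C_0$ a large constant. Review the policy after rounds $t_j=n_0K^{2j}$, $j\ge0$.

1. Keep $e_1$ until the first review $i$ with $\|\hat\mu_{t_i}\|\ge A_0K^{-i}$.
2. Set $A=K^i\|\hat\mu_{t_i}\|$. Choose an orthogonal matrix $Q$ with first column $-\hat\mu_{t_i}/\|\hat\mu_{t_i}\|$.
3. At each review $j\ge i$, publish $(1,p_j)$, where
$$p_j=\hat\mu_{t_j}+K^{-j}AQ\,\gamma\big((j-i)/N\big).$$
4. If a publication would raise $\operatorname{Rev}$ above $m$, omit it and stop updating.

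The choice of $Q$ gives $p_i=0$. The status quo already lies on the curve, so joining the curve costs no reversal.

### 2.2 The Cantor bandit

Consecutive points of a moment curve lie very close to a hyperplane. This is why Algorithm 1 needs an offset $N^{m-1}$ times larger than the estimation error. With more reversals available, the offset directions can instead run through a Cantor set, where a factor $N^{1+\varepsilon}$ suffices.

**Algorithm 2** publishes $(1,\hat\mu_{t_j}+K^{-j}v_j)$ for such offsets $v_j$, restarting their sequence as often as the budget allows. It also uses narrower confidence bounds. In the rare event that only $d$ reversals remain, it hands over to Algorithm 1. The details are in Section A.

## 3 Results

Below $d-1$ reversals, nothing improves on changing the policy $r$ times in total.

**Theorem 1.** For $0\le r\le d-2$,
$$R^*_T(r)\asymp T^{1/(r+1)}.$$

One more reversal makes the regret polylogarithmic.

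**Theorem 2.** For every $d\ge2$,
$$R^*_T(d-1)\asymp(\log T)^{2d-2},$$
and Algorithm 1 attains this rate.

By comparison, $d-1$ policy changes in total force regret $\Omega(T^{1/d})$. With still more reversals, the dimension leaves the exponent.

**Theorem 3.** Let $d\ge3$. For every $r\ge1$,
$$R^*_T(r)\ge c\,(\log T)^3/r^2.$$
For every $\varepsilon>0$ there are $r_0=r_0(d,\varepsilon)$ and $C_\varepsilon$ such that, for $r_0\le r\le\log T$, Algorithm 2 gives
$$R^*_T(r)\le C_\varepsilon(\log T)^{3+\varepsilon}/r^2.$$

**Corollary 1.** Without a reversal constraint the optimal regret is of order $\log T$. For $d\ge3$, a budget of order $\log T$ is necessary and sufficient to attain it.

For example, with five covariates the rates are as follows.

| Reversals per context | 0 | 1 | 2 | 3 | 4 | large constant | order $\log T$ |
|---|---|---|---|---|---|---|---|
| Optimal regret | $T$ | $T^{1/2}$ | $T^{1/3}$ | $T^{1/4}$ | $\log^8T$ | between $\log^3T$ and $\log^{3+\varepsilon}T$ | $\log T$ |

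The lower bounds in Theorems 2 and 3 share one mechanism. The learner cannot aim exactly at the optimum, so its path, seen from the optimum, must turn whenever it gets closer. A reversal budget limits the total turning. With $d-1$ reversals it limits the turning of the span of $k$ successive policies for every $k\le d-2$. Each of these limits costs a factor $\log T$ in distance.

## 4 Discussion

We have shown that a threshold policy can be learned with polylogarithmic regret while nobody is reversed more than $d-1$ times, and that no smaller budget suffices. We found the exact order of regret for all budgets up to $d-1$. For large budgets and $d\ge3$, we found it up to an arbitrarily small power of $\log T$.

Two limitations should be kept in mind. First, the results are asymptotic in $T$ for fixed $d$. The constants are large, and our $r_0$ is $\exp(O(d^2/\varepsilon))$. Second, we treat two arms and a population containing every direction. If contexts lie in a narrow cone, fewer hyperplanes matter and our lower bounds need not hold.

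For $d\ge4$, it remains open how the exponent descends toward 3 as the constant $r$ grows, and whether a finite $r$ attains 3.

## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bai, Xie, Jiang and Wang (2019). Provably efficient Q-learning with low switching cost. *NeurIPS*.
- Bárány, Matoušek and Pór (2016). Curves in $\mathbb R^d$ intersecting every hyperplane at most $d+1$ times. *J. Eur. Math. Soc.* Numbering follows arXiv:1309.1147.
- Bastani, Bayati and Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Chen (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.
- Jia, Li and Ravi (2023). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.
- Karp (2017). Sign variation, the Grassmannian, and total positivity. *J. Combin. Theory A*. arXiv:1503.05622.
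- Lansdell, Triantafillou and Kording (2019). Rarely-switching linear bandits: optimization of causal effects for the real world. arXiv:1905.13121.
- Mhammedi (2021). Risk monotonicity in statistical learning. *NeurIPS*.
- Milani Fard, Cormier, Canini and Gupta (2016). Launch and iterate: reducing prediction churn. *NeurIPS*.
- Perchet, Rigollet, Chassang and Snowberg (2016). Batched bandit problems. *Ann. Statist.*
- Ruan, Yang and Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Saldanha, Shapiro and Shapiro (2023). Finiteness of rank for Grassmann convexity. *C. R. Math.*
- Simchi-Levi and Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
- Yu and Oh (2026). Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984.

---

# Supplementary material

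## A Algorithm details

**Verification of (1).** The quantity $\ell(w)$ is the integral of $|s^{\mathsf T}\psi|$ over the contexts on which $w$ and $\psi$ disagree. For the uniform law on a centered ball, symmetry makes it a constant times $\|\psi\|(1-z^{\mathsf T}w/\|w\|)$. Comparing densities gives the first claim. The second follows because normalization is 1-Lipschitz outside the open unit ball.

**The estimator and (2).** Compute least squares estimates for both arms, project onto the convex set $\Theta$, and apply the Lipschitz map $\theta\mapsto\mu$.

Every half-space $H$ through the origin satisfies $\mathbb E[ss^{\mathsf T}\mathbf 1_H]\succeq cI$. By Azuma's inequality, applied entrywise, both Gram matrices are at least $ctI$ except with probability $Ce^{-ct}$. Each coordinate of $\sum_{i\le t}\eta_is_i\mathbf 1\{a_i=a\}$ is $\sqrt t$-subgaussian. This proves (2) for $x\le8$, and larger errors are impossible.

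**The Cantor offsets.** Let $m\ge2$. Fix integers $B\ge3$ and $N\ge1$, and take the least $n\ge1$ with $B^n\ge N$. Set
$$\beta=\frac{3^{-m}}B,\qquad \sigma=3^{-m}(12^mB)^{-n},\qquad \sigma'=\frac\sigma{4m},$$
$$M=\lceil1+\log_K(6/\sigma)\rceil,\qquad A_1=\frac{3\Lambda M^{m-1}}{\sigma'}.$$
For an integer $0\le x<B^n$ with base-$B$ digits $x_1,\dots,x_n$, most significant first, define
$$\zeta_x=\Big(1,\ \sum_{i=1}^nx_i\beta^i\big(1,4^{-i},\dots,4^{-(m-2)i}\big)\Big)\in\mathbb R^m.$$
Let $G_x$ have columns $\zeta_x,\sigma'e_2,\dots,\sigma'e_m$. For $j=xM+l<N$ with $0\le l<M$, put
$$v_j=A_1G_x\gamma(l/M).$$
We have $1/\sigma\le3^m(BN)^{1+m\log12/\log B}$ and $M=O_B(\log 2N)$. Given $\varepsilon>0$, we can therefore fix $B$ so that
$$\|v_j\|\le C_\varepsilon N^{1+\varepsilon/3}.\tag{3}$$
Write $r_B=(m+1)(B^{3m}+3)$.

**Algorithm 2.** Let $r\ge r_0:=d+r_B+1$. Put
$$L=\Big\lfloor\frac{r-d}{r_B+1}\Big\rfloor,\qquad N=\Big\lceil\frac{\log T}L\Big\rceil,\qquad n_0=\lceil C_0\log\log T\rceil.$$
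After round $t_j=n_0K^{2j}$, publish $(1,\hat\mu_{t_j}+K^{-j}v_{j\bmod N})$. Run Algorithm 1 in the background on the same data. If a publication would raise $\operatorname{Rev}$ above $r-d$, omit it and follow the background policies from then on.

Both algorithms can compute $\operatorname{Rev}$ by enumerating the cells of an arrangement of $O(\log T)$ hyperplanes.

## B Proofs of Theorems

### B.1 Upper bounds

**Theorem 1, upper bound.** Publish $(1,\hat\mu_{t_j})$ after rounds $t_j=\lceil T^{j/(r+1)}\rceil$, for $j=1,\dots,r$. This is the usual geometric batching. By (1) and (2), the regret is at most
$$2t_1+C\sum_{j=1}^r t_{j+1}/t_j\le CT^{1/(r+1)}.\qquad∎$$

**Lemma 1.** Let $G$ be an $m\times m$ matrix with least singular value at least $\Lambda N^{m-1}$. For any $\mu\in\mathbb R^m$, $b>0$ and vectors $\|\xi_j\|\le1$, the sequence
$$\big(1,\ \mu+bK^{-j}(G\gamma(j/N)+\xi_j)\big),\qquad j=0,\dots,N,$$
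has $\operatorname{Rev}\le m$.

*Proof.* Take a context $(s_0,q)$. If $q=0$ there is no sign change, so assume $\|q\|=1$. Up to positive factors, the scores are
$$g_j=\kappa K^j+P(j/N)+\epsilon_j.$$
Here $\kappa$ is a constant, $|\epsilon_j|\le1$, and $P$ is the polynomial of degree below $m$ with coefficient vector $G^{\mathsf T}q$.

For indices $j_0<\dots<j_m$, put
$$\tau_i=j_i/N,\qquad \omega_i=\prod_{l\ne i}(\tau_i-\tau_l)^{-1},\qquad \Omega=\sum_i|\omega_i|.$$
The divided difference $[f]=\sum_i\omega_if_{j_i}$ annihilates $P$. Its weights alternate in sign, with $\omega_m>0$. We need two estimates.

First, for $i<m$,
$$\frac{|\omega_i|}{\omega_m}=\prod_{l\ne i,m}\frac{|j_m-j_l|}{|j_i-j_l|}\le(1+j_m-j_i)^{m-1}\le2^{(m-1)(j_m-j_i)}.$$
Since $K=2^{m+1}$, this gives $\sum_{i<m}|\omega_i|K^{j_i}\le\frac13\omega_mK^{j_m}$. Hence
$$[K^j]\ge\tfrac12\sum_i|\omega_i|K^{j_i}.\tag{4}$$

Second, let $D=\tau_m-\tau_0$. Lagrange interpolation at the first $m$ nodes gives
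$$P(\tau)=\sum_{i<m}P(\tau_i)\,\omega_i(\tau_i-\tau_m)\prod_{l<m,\ l\ne i}(\tau-\tau_l).$$
Taking norms of coefficient vectors,
$$\Lambda N^{m-1}\le2^{m-1}D\sum_i|\omega_iP(\tau_i)|.$$
Each node is at distance at least $D/2$ from some other node, and at least $1/N$ from all the others. So $\Omega\le2(m+1)N^{m-1}/D$, and
$$\sum_i|\omega_iP(\tau_i)|\ge4\Omega.\tag{5}$$

Now suppose that $g$ strictly alternates on $m+2$ indices. On the first $m+1$ of them and on the last $m+1$, we have $|[g]|=\sum_i|\omega_ig_{j_i}|$, and the two values of $[g]$ have opposite signs. Choose the set with $\kappa[g]\le0$. From $[g]-\kappa[K^j]=[\epsilon]$ and (4),
$$\sum_i|\omega_ig_{j_i}|+\tfrac12|\kappa|\sum_i|\omega_i|K^{j_i}\le\Omega.$$
The triangle inequality then gives $\sum_i|\omega_iP(\tau_i)|\le3\Omega$, contradicting (5). ∎

**Theorem 2, upper bound.** Step 4 enforces the budget on every history. For large $C_0$, (2) shows that with probability at least $1-1/T$,
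$$\|\hat\mu_{t_j}-\mu\|\le K^{-j}\quad\text{at every review.}\tag{6}$$
Assume (6). Lemma 1, with $G=AQ$ and $b=K^{-i}$, applies to the policies $(1,p_j)$ for $j\ge i$. The first of them is $e_1$. Thus step 4 is never triggered.

At reviews before $i$, or at all reviews if $i$ never occurs, $\|\mu\|\le(A_0+1)K^{-j}$. If $i$ occurs, then $i\ge1$ because $A_0>4$. Comparing with review $i-1$ gives $A\le KA_0+K+1$.

After every review $j$, the policy is therefore $(1,p)$ with $\|p-\mu\|\le CA_0K^{-j}$. By (1),
$$\sum_t\ell(w_t)\le2n_0+C\sum_{j\le N}t_{j+1}A_0^2K^{-2j}\le Cn_0N^{2m-1}\le C(\log T)^{2m}.$$
Failure of (6) adds at most 2 to the expectation. ∎

This argument uses the data only through (2). It therefore also applies when Algorithm 1 runs in the background.

**Lemma 2.** For the Cantor offsets, any $\mu$, any $b>0$ and any $\|\xi_j\|\le1$, the sequence $(1,\mu+bK^{-j}(v_j+\xi_j))$, $0\le j<N$, has $\operatorname{Rev}\le r_B$.

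*Proof.* Again take a context $(s_0,q)$ with $\|q\|=1$. Call an interval of integers $x$ *decided* if $q^{\mathsf T}\zeta_x\ge\sigma$ throughout it, or $q^{\mathsf T}\zeta_x\le-\sigma$ throughout it.

*Step 1: the range $0\le x<B^n$ splits into at most $B^{3m}$ intervals, each decided or a singleton.*

Write $q=(q_1,q')$. Since $(B-1)\beta/(1-\beta)\le3^{-m}$, the last $m-1$ coordinates of $\zeta_x$ have norm at most $1/4$. If $\|q'\|<1/2$, the whole range is decided.

Otherwise, write
$$q^{\mathsf T}\zeta_x=q_1+\sum_ix_ic_i,\qquad c_i=\beta^iP(4^{-i}),$$
where $P$ has coefficient vector $q'$ and degree at most $m-2$. Factor $P(u)=\lambda_0\prod_{l\ge1}(u-\lambda_l)$ over $\mathbb C$, and put $P^*(u)=|\lambda_0|\prod_{l\ge1}(u+|\lambda_l|)$. On $[0,1]$ the function $P^*$ is nondecreasing, dominates $|P|$, and satisfies
$$P^*(u)\ge u^{m-2}P^*(1)\ge u^{m-2}/2.$$

Call level $i$ *bad* if some root has modulus in $(4^{-i}/2,\,2\cdot4^{-i})$, and *good* otherwise. At most $m-2$ levels are bad. At a good level, $|P(4^{-i})|\ge3^{2-m}P^*(4^{-i})$. Consequently
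$$|c_i|\ge4\sigma,\qquad (B-1)\sum_{i'>i}|c_{i'}|\le3^{-m}\beta^iP^*(4^{-i})\le|c_i|/9.$$
So if the digits of $x<x'$ first differ at a good level $i$, then $q^{\mathsf T}(\zeta_{x'}-\zeta_x)$ has the sign of $c_i$ and modulus above $2\sigma$.

Divide the levels into runs. A run is either one bad level, or a maximal string of good levels on which $c_i$ has one sign. Since $P$ has at most $m-2$ roots, there are at most $3m$ runs.

Reveal the digits one run at a time, maintaining a partition into decided intervals and intervals given by a digit prefix. A bad run splits a prefix interval into $B$ parts. A good run splits it into parts whose ranges of values are monotonically ordered, with gaps above $2\sigma$. All but at most one of these parts merge into at most two decided intervals. Each run thus multiplies the number of intervals by at most $B$. At the end, the prefix intervals are singletons.

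*Step 2: counting sign changes.*

Call the indices $j$ with a common value of $x$ a *block*. The least singular value of $G_x$ is at least $\sigma'/3$. By Lemma 1, each block has at most $m$ sign changes.

Up to positive factors, the scores are $\kappa K^j+f_j$, where $f_j=q^{\mathsf T}(v_j+\xi_j)/A_1$. We have
$$|f_j-q^{\mathsf T}\zeta_x|\le\sigma'\sqrt m+1/A_1\le\sigma/2,\qquad |f_j|\le3.$$
There are three consecutive ranges of $j$.

- While $|\kappa|K^j<\sigma/2$, the sign is constant over the blocks of any decided interval. Each singleton from Step 1 is one block.
- At most $M$ indices satisfy $\sigma/2\le|\kappa|K^j\le3$. They meet at most two blocks.
- Once $|\kappa|K^j>3$, the sign is constant.

The indices therefore split into at most $B^{3m}+3$ intervals, each with at most $m$ sign changes. Each junction adds at most one more. ∎

**Theorem 3, upper bound.** A handover adds at most $1+m=d$ reversals, so the budget always holds.

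Every review has $j<\log T\le LN$. The offset sequence is therefore started at most $L$ times. If (6) holds on Algorithm 2's schedule, Lemma 2 bounds the reversal number by $L(r_B+1)\le r-d$, and no handover occurs. By (2), for large $C_0$ a handover has probability at most $(\log T)^{-2m}$.

The background policies have total regret at most $C(\log T)^{2m}$, except with probability $1/T$. Handover thus contributes $O(1)$ to the expectation. By (1), (2) and (3), the remaining regret is at most
$$2n_0+C\sum_jt_{j+1}\big(t_j^{-1}+K^{-2j}\|v_{j\bmod N}\|^2\big)\le C_\varepsilon n_0N^{2+2\varepsilon/3}\log T.$$
For $r_0\le r\le\log T$ we have $N\le C_\varepsilon(\log T)/r$. Since $n_0=O(\log\log T)$, the bound follows. ∎

### B.2 Tools for the lower bounds

Fix an algorithm and put $R=\sup_\Theta R_T$. Draw $\theta\sim N(0,I_{2d})$, and let $\mathbb P$ be the joint law of $\theta$ and the run. Let $\mathcal F_t$ contain the first $t$ rounds and the algorithm's internal randomness. Given $\mathcal F_t$, the posterior of $\theta$ is Gaussian with precision at most $(t+1)I$.

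Fix a closed ball $\Theta'$ in the interior of $\Theta$, and write $\mathbb P'=\mathbb P(\cdot\mid\theta\in\Theta')$. Then $\mathbb P'\le C\,\mathbb P$ and $\mathbb E'\sum_t\ell(w_t)\le R$.

In each $\mathcal F_t$-measurable unit direction, $\psi$ has posterior variance at least $1/t$. Also $\|\psi\|\le2$ on $\Theta$. Every $\mathcal F_t$-measurable proper subspace $S$ of $\mathbb R^d$ therefore satisfies
$$\mathbb P'\big(\operatorname{dist}(z,S)\le x/\sqrt t\big)\le Cx.\tag{7}$$

For $1\le j\le\log_2T$, choose a deterministic round in $(2^{j-1},2^j]$ that minimizes $\mathbb E'\ell(w_t)$. Let $u_j$ be the policy of that round, normalized to unit length. By (1),
$$\sum_j2^j\,\mathbb E'\|u_j-z\|^2\le CR.\tag{8}$$

**Lemma 3.** For $0\le r\le d-2$, $2^{r+1}\le n\le T$ and $x>0$,
$$\mathbb P'\big(\dim\operatorname{span}(w_1,\dots,w_n)\le r+1\big)\le Cx+\frac{CR}{x^2n^{1/(r+1)}}.$$

*Proof.* Let $g=\lfloor n^{1/(r+1)}\rfloor$ and $S_j=\operatorname{span}(w_1,\dots,w_{g^j})$. On the event in question, $S_j=S_{j+1}$ is a proper subspace for some $0\le j\le r$.

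By (7), outside an event of probability $Cx$, each proper $S_j$ is farther than $xg^{-j/2}$ from $z$. The rounds in $(g^j,g^{j+1}]$ then cost at least $cx^2(g-1)$. Markov's inequality finishes the proof. ∎

The next lemma relates progress toward $z$ to sign changes of a random projection. Its second half is a form of Crofton's formula.

**Lemma 4.** Let $1\le k\le d-2$. Suppose that $S=\operatorname{span}(x_0,\dots,x_{k-1})$ and $S'=\operatorname{span}(x_1,\dots,x_k)$ both have dimension $k$, and that $z\notin W:=S+S'$. Let $\Gamma$ have $k$ independent rows, each standard Gaussian in $z^\perp$. Let $\alpha$ be the probability that $\det(\Gamma x_0,\dots,\Gamma x_{k-1})$ and $\det(\Gamma x_1,\dots,\Gamma x_k)$ have opposite signs. Then
$$\left|\frac1{\operatorname{dist}(z,S')}-\frac1{\operatorname{dist}(z,S)}\right|\le\frac{\pi\alpha}{\operatorname{dist}(z,W)}.$$

*Proof.* Let $e$ be the normalized component of $z$ orthogonal to $W$. The projection of $e$ onto $S+\mathbb Rz$ has length $\operatorname{dist}(z,W)/\operatorname{dist}(z,S)$, and likewise for $S'$.

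Put $U=\operatorname{span}(z,x_1,\dots,x_{k-1})$. Let $f$ and $f'$ be the normalized components of $x_0$ and $x_k$ orthogonal to $U$. The two projection operators differ by $ff^{\mathsf T}-f'f'^{\mathsf T}$, whose norm is $\sin\angle(f,f')$. It remains to show that this sine is at most $\pi\alpha$.

Condition on the restriction of $\Gamma$ to $U$. Then $x\mapsto\det(\Gamma x_1,\dots,\Gamma x_{k-1},\Gamma x)$ is almost surely a nondegenerate isotropic Gaussian linear form on $U^\perp$. The two determinants are positive multiples of its values at $(-1)^{k-1}f$ and $f'$. Hence
$$\pi\alpha=\angle\big((-1)^{k-1}f,f'\big)\ge\sin\angle(f,f').\qquad∎$$

We also use an elementary inequality. Suppose nonnegative numbers satisfy $h_j\le2^{-1/2}h_{j-1}+x_j$ for $J<j\le J'$, and let $0<p\le1$. Raising to the power $p$ and summing gives
$$\sum_{j=J}^{J'}h_j^p\le C_p\Big(h_J^p+\sum_{j=J+1}^{J'}x_j^p\Big).\tag{9}$$

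Finally, we need two published results. An *ordered minor* of a sequence in $\mathbb R^k$ is the determinant of $k$ of its terms, taken in order.

**Theorem B1** (Gantmakher and Krein; see Karp, 2017, Theorem 1.1). A finite sequence spanning $\mathbb R^k$ has $\operatorname{Rev}\le k-1$ if and only if its nonzero ordered minors all have the same sign.

**Theorem B2** (Bárány et al., 2016, Theorem 1.2, and their Section 5 for $n=1$). Call a polygonal path $(\le k)$-crossing if it meets each hyperplane containing none of its edges at most $k$ times. A $(\le n+1)$-crossing polygonal path in $\mathbb R^n$ with vertices in general position can be divided into at most $M(n)$ paths that are $(\le n)$-crossing.

We use Theorem B2 in the following form. Suppose a sequence in $\mathbb R^k$ has $\operatorname{Rev}\le k$, and any $k$ of its terms are independent. Then it splits into $O_k(1)$ consecutive blocks, each with $\operatorname{Rev}\le k-1$.

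To see this, cut at the sign changes of a generic coordinate, which settles $k=1$. For $k\ge2$, rescale that coordinate to 1 on each piece. This gives polygonal paths in general position in $\mathbb R^{k-1}$. They are $(\le k)$-crossing, because a hyperplane containing no edge can be perturbed so that each vertex on it contributes a strict sign change.

**Lemma 5.** Let $x_1,\dots,x_n\in\mathbb R^d$, $n\ge d$, have ordered minors of one strict sign. Suppose $z$ is not in the span of any $d-1$ of them. For $\Gamma$ as in Lemma 4, the sequence $\det(\Gamma x_{j-k+1},\dots,\Gamma x_j)$ almost surely has at most $C$ sign changes.

*Proof.* We iterate projections, as in Lemma 7.1 of Bárány et al. Extend $\Gamma$ to $d-1$ Gaussian rows in $z^\perp$. Let $y^{(i)}$ be the image of the sequence under the first $i$ rows. Almost surely, any $i$ terms of $y^{(i)}$ are independent.

By Theorem B1, $\operatorname{Rev}(y^{(d-1)})\le d-1$. Theorem B2 cuts the indices into boundedly many blocks on which $\operatorname{Rev}(y^{(d-1)})\le d-2$. On each block $\operatorname{Rev}(y^{(d-2)})\le d-2$ as well, so we can repeat.

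We end with boundedly many blocks on which $\operatorname{Rev}(y^{(k)})\le k-1$. By Theorem B1, the determinants within a block have one sign. Each cut adds at most $k$ sign changes. ∎

A counterpart of Lemma 5 for smooth curves is due to Saldanha et al. (2023).

### B.3 Lower bounds

**Theorem 1, lower bound.** Any $r+2$ independent policies give some context alternating signs. So $\operatorname{Rev}\le r$ implies $\dim\operatorname{span}(w_1,\dots,w_T)\le r+1$. Apply Lemma 3 with $n=T$ and a small constant $x$. ∎

The same proof with $S_j=\operatorname{span}(w_{g^j})$ shows that, for any fixed $r$ and any $d\ge2$, making at most $r$ policy changes costs $\Omega(T^{1/(r+1)})$.

**Theorem 3, lower bound.** Let $N=\lfloor\log_2T\rfloor$, and put
$$h_j=\frac{2^{-j/2}}{\operatorname{dist}(z,\operatorname{span}u_j)},\qquad H_j=\frac{2^{-j/2}}{\operatorname{dist}(z,\operatorname{span}(u_{j-1},u_j))}.$$
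Both spans are proper because $d\ge3$. By (7), $\mathbb E'H_j^{1/2}\le C$ and $\mathbb E'h_1^{1/3}\le C$.

Lemma 4 with $k=1$ gives
$$h_j\le2^{-1/2}h_{j-1}+\pi\alpha_jH_j.$$
Here $\sum_j\alpha_j$ is the expected number of sign changes of a random linear functional along $(u_j)$, so it is at most $r$. By (9) with $p=1/3$ and Hölder's inequality,
$$\mathbb E'\sum_jh_j^{1/3}\le C+Cr^{1/3}\,\mathbb E'\Big(\sum_jH_j^{1/2}\Big)^{2/3}\le Cr^{1/3}N^{2/3}.$$
Jensen's inequality for $x\mapsto x^{-6}$ now gives $\frac1N\sum_j\mathbb E'h_j^{-2}\ge c(N/r)^2$. Since $h_j^{-2}\le2^j\|u_j-z\|^2$, (8) yields $R\ge cN^3/r^2$. ∎

**Corollary 1.** Publishing $(1,\hat\mu_t)$ at powers of two gives regret $O(\log T)$ with $O(\log T)$ changes. Conversely, (7) with $S=\operatorname{span}w_t$ gives $\mathbb E'\ell(w_t)\ge c/t$ for every algorithm. The necessity of the budget follows from Theorem 3. ∎

**Theorem 2, lower bound.** Let the algorithm satisfy $\operatorname{Rev}\le m$. We may assume $R\le(\log T)^{2m}$. Put $J=\lfloor\frac18\log_2T\rfloor$, and let $E$ be the event that $w_1,\dots,w_{2^J}$ span $\mathbb R^d$. Lemma 3, with $r=d-2$ and $x=1/\log T$, gives $\mathbb P'(E)\to1$.

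*Step 1: past policies create barriers.* Work on $E\cap\{\theta\in\Theta\}$. Redefine $u_{J-m},\dots,u_J$ to be the $d$ normalized policies at which the span first grows, in order of publication. Keep $u_{J+1},\dots,u_{2J}$ as before.

Let $\chi$ be the sign of $\det(u_{J-m},\dots,u_J)$, which is known at time $2^J$. By Theorem B1, every nonzero ordered minor of $w_1,\dots,w_T$ has sign $\chi$.

To remove degeneracies we use an adjacent-column perturbation, as in Karp (2017). Simultaneously replace every $u_j$ except the first by $u_j+T^{-2}u_{j-1}$, and do this $J$ times. The resulting vectors $\tilde u_j$ satisfy $\|\tilde u_j-u_j\|\le1/T$, and $\tilde u_j$ depends only on the $u_i$ with $i\le j$.

By multilinearity, each pass turns an ordered minor into a positive combination of the minors obtained by lowering any subset of its indices by one. Each of these is an ordered minor or zero. Within $J$ passes, any increasing $d$-tuple can be lowered to $(J-m,\dots,J)$ through increasing tuples. Hence all ordered minors of $(\tilde u_j)$ have strict sign $\chi$. The same expansion gives
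$$\chi\det(\tilde u_{j-m+1},\dots,\tilde u_j,w_t)\ge0\qquad(J\le j\le2J,\ t>2^j).$$

For $1\le k\le m$, put $S_k(j)=\operatorname{span}(\tilde u_{j-k+1},\dots,\tilde u_j)$. The hyperplane $S_m(j)$ thus has an $\mathcal F_{2^j}$-measurable unit normal $\nu_j$ with $\nu_j^{\mathsf T}w_t\ge0$ for all $t>2^j$. Define $\nu_j$ arbitrarily on histories where this construction is undefined.

*Step 2: the barriers stay away from the optimum.* Fix $j\in[J,2J]$. Put
$$b=\tfrac18\sqrt{2^{-j}\log T},\qquad D=\{\theta\in\Theta':|\nu_j^{\mathsf T}\psi|\le b\},\qquad \Delta=(-2b\nu_j,0).$$
For large $T$, the set $D+\Delta$ lies in $\Theta$, and $\nu_j^{\mathsf T}\psi\le-b$ on it.

On $E\cap\{\theta\in D+\Delta\}$, every normalized policy after round $2^j\le T^{1/4}$ is at distance at least $b/2$ from $z$. These rounds cost at least $cT^{3/4}$ in total. Therefore
$$\mathbb P(E,\ \theta\in D+\Delta)\le CRT^{-3/4}.$$

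Let $\Pi$ be the Gaussian posterior at time $2^j$. Applying Cauchy–Schwarz to the likelihood ratio of $\Pi$ and its translate gives
$$\Pi(D)^2\le e^{(2^j+1)\|\Delta\|^2}\,\Pi(D+\Delta)\le T^{1/8}\,\Pi(D+\Delta).$$
Multiply by $\mathbf 1_E$, take expectations and use Jensen's inequality. This gives $\mathbb P(E,\theta\in D)^2\le CRT^{-5/8}$.

Define
$$h_k(j)=\frac{2^{-j/2}}{\operatorname{dist}(z,S_k(j))},\qquad H=\frac{16}{\sqrt{\log T}}.$$
By a union bound over $j$, with $\mathbb P'$-probability tending to one, $E$ holds and
$$h_k(j)\le h_m(j)\le H\qquad(1\le k\le m,\ J\le j\le2J).\tag{10}$$

*Step 3: each dimension costs a factor $J$.* Assume $E$ and (10). By (7), almost surely $z$ is not in the span of any $m$ of the $\tilde u_j$. For $k<m$ and $J<j\le2J$, Lemmas 4 and 5 give
$$h_k(j)\le2^{-1/2}h_k(j-1)+\pi\alpha_k(j)\,h_{k+1}(j),\qquad \sum_j\alpha_k(j)\le C.$$

Write $\|h\|_p=(\sum_jh(j)^p)^{1/p}$. Let $p_k=1/(m-k)$, with $p_m=\infty$, so that $1/p_k=1+1/p_{k+1}$. By (9), (10) and Hölder's inequality,
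$$\|h_k\|_{p_k}\le C\big(H+\|\alpha_k\|_1\|h_{k+1}\|_{p_{k+1}}\big).$$
Descending from $\|h_m\|_\infty\le H$ gives $\|h_1\|_{p_1}\le CH$.

At least half of the indices $j\in(J,2J]$ therefore satisfy $h_1(j)\le CHJ^{-(m-1)}$. For $m=1$ this is just (10). Consequently
$$\sum_{j=J+1}^{2J}2^j\big(\|u_j-z\|+1/T\big)^2\ge\sum_{j=J+1}^{2J}h_1(j)^{-2}\ge cJ^{2m-1}\log T.$$
This holds with $\mathbb P'$-probability tending to one. By (8),
$$R\ge c(\log T)^{2m}=c(\log T)^{2d-2}.\qquad∎$$
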